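# A Short Proof of the Characterization of the Lexicographic Counting Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Böhm, Bredereck, and Fluschnik showed that a diversity index, defined on all elections with labelled candidates, ranks committees like their Lexicographic Counting Index if and only if it satisfies 1-Explainability and Present Label Maximization. We give a short, self-contained proof without case distinctions. It shifts the label counts until Present Label Maximization decides the comparison. We also shorten the two other long proofs of their paper. For separable scores, one greedy scan maximizes the index under a lower bound on the score. A perturbation argument determines how explainable the Simpson and Shannon indices are, in every dimension at least four.

## 1 Introduction

Suppose a city chooses $k$ projects, each labelled with a purpose such as health or education. A diversity index tells the city which of two selections is more varied. Different indices can disagree, so the city needs a reason to adopt one of them.

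Böhm, Bredereck, and Fluschnik [2026] supply such a reason for their *Lexicographic Counting Index* ($LC$). Consider two requirements. First, a committee containing more labels is more diverse. Second, after tabulating how many labels occur how often in two committees and deleting the positions where the tables agree, one position suffices to compare them. Their characterization theorem says that these requirements force the ranking given by $LC$.

**Our Contributions.** Our main contribution is a simpler proof of this characterization (Theorem 2). The original proof treats comparisons of dimension at most two, three, and at least four separately. For the last group, it excludes every position but the first through several families of explicit examples, and then builds further families to determine the verdict at the first position.

We never need to find out which position is read. Shifting all relevant label counts by the same amount turns a comparison into another valid comparison. After a suitable shift, the first requirement decides it. By the second requirement, the shift does not change the verdict.

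We also reprove two further theorems of that paper.

- For separable scores, maximizing $LC$ or Richness under a lower bound on the score takes polynomial time (Theorem 3). A greedy scan replaces the original exchange algorithm and its inductive analysis.
- The degrees of explainability of four indices are known exactly (Theorem 1). For the Simpson and Shannon indices, three perturbations replace more than thirty numerical examples in dimension four, and they work in every dimension at least four.

Our theorems are numbered as in the arXiv version of their paper, and we use none of its results. The proof of the result marked ★ is in the appendix.

**Related Work.** The model, the properties, and the three theorems are due to Böhm et al. [2026], whose proofs are the only earlier ones we know. We keep three ingredients of those proofs: the two linear identities in Observation 2, the remark that a single position cannot be spent on the vector $\rho$ defined below, and the ranking of candidates by weight within each label. We add the converse of the identities, and with it the shift, as well as the arguments for Theorem 3 and for the Simpson and Shannon lower bounds.

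The ranking induced by $LC$ is the leximin order on label counts. Hammond [1976] and d'Aspremont and Gevers [1977] characterize leximin in welfare economics by other axioms. Our shift is in the spirit of the invariance arguments of that literature.

Accepting an element whenever a feasible completion remains is a standard way to find a lexicographically first solution. Bredereck et al. [2018] use a greedy algorithm of this kind to maximize a score under diversity constraints. Aziz and Sun [2025] study rank-based diversity goals for reserved seats. Echenique et al. [2026] select high-merit groups among the maximally diverse ones, whereas Theorem 3 treats the score as a constraint.

## 2 The Model

We write $[t]=\{1,\dots,t\}$. An *election* has agents with approval ballots, a set $C$ of candidates, a committee size $1\le k\le |C|$, and $m$ labels, one of which is assigned to each candidate. A *committee* is a set of $k$ candidates. Let $n_\ell(S)$ be the number of members of a committee $S$ with label $\ell\in[m]$, and put
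$$\operatorname{distr}(S)_j=|\{\ell\in[m]: n_\ell(S)=j-1\}|\qquad (j\in[k+1]).$$
In particular, $\operatorname{distr}(S)_1$ counts the labels absent from $S$.

A *diversity index* $D$ assigns a real number to every committee of every election. We omit the election from the notation and compare only committees of the same election.

## 3 The Diversity Indices

Let $z_i(S)$ be the number of labels occurring at least $i$ times in $S$, and let $z(S)=(z_1(S),\dots,z_k(S))$. The Lexicographic Counting Index is
$$LC(S)=\sum_{i=1}^k(\min\{m,k\}+1)^{k+1-i}\,z_i(S).$$
With $p_\ell=n_\ell(S)/k$, natural logarithms, and $0\log 0=0$, Richness and the Simpson and Shannon indices are
$$Ri(S)=z_1(S),\qquad Si(S)=-\sum_\ell p_\ell^2,\qquad Sh(S)=-\sum_\ell p_\ell\log p_\ell .$$

**Observation 1.** *The following are equivalent: (i) $LC(S)>LC(S')$; (ii) $z(S)$ is lexicographically larger than $z(S')$; (iii) $\operatorname{distr}(S)$ is lexicographically smaller than $\operatorname{distr}(S')$.*

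*Proof.* Since $0\le z_i(S)\le\min\{m,k\}$, the digits of $LC(S)$ in base $\min\{m,k\}+1$ are $z_1(S),\dots,z_k(S),0$. Hence (i) and (ii) are equivalent. Moreover, $z_i(S)=m-\sum_{j\le i}\operatorname{distr}(S)_j$, and the last entry of $\operatorname{distr}(S)$ is determined by the others because all entries sum to $m$. Hence (ii) and (iii) are equivalent. ∎

## 4 Why is the index unique?

We first recall the two properties.

**Property 1** (Present Label Maximization). In every election, $\operatorname{distr}(S)_1<\operatorname{distr}(S')_1$ implies $D(S)>D(S')$.

For committees $S,S'$, let $\rho_1<\dots<\rho_r$ be the positions at which their $\operatorname{distr}$ vectors differ, and put
$$a_i=\operatorname{distr}(S)_{\rho_i},\qquad b_i=\operatorname{distr}(S')_{\rho_i}.$$
We call $(a,b,\rho)$ the *triple* of $(S,S')$ and $r$ its *dimension*. The vectors $a,b$ are the reduced distribution vectors of Böhm et al. Let $T$ be the set of triples arising in any election.

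A function $e\colon T\to\{\mathit{less},\mathit{equal},\mathit{more}\}$ *explains* $D$ if, on the triple of any pair $(S,S')$, it reports whether $D(S)$ is less than, equal to, or more than $D(S')$. Taking $S=S'$ shows that it returns *equal* in dimension $0$.

**Property 2** ($n$-Explainability). Some function $e$ explains $D$ and satisfies the following. For each $r\ge1$, there are sets $I_o,I_d\subseteq[r]$ with $|I_o|+|I_d|\le n$ such that, in dimension $r$, the value $e(a,b,\rho)$ depends only on $(\rho_i)_{i\in I_o}$ and $(a_i,b_i)_{i\in I_d}$.

We say that $e$ *reads* these $|I_o|+|I_d|$ positions. The bound $n$ may depend on $r$. The four indices compare as follows.

**Theorem 1** (★).
1. *$LC$ is 1-explainable.*
2. *$Ri$ is 2-explainable, but not 1-explainable.*
3. *$Si$ and $Sh$ are $(2r-2)$-explainable, but not $(2r-3)$-explainable. In fact, reading $2r-3$ positions is insufficient in every dimension $r\ge4$.*

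The characterization does not rely on Theorem 1. It needs only a description of $T$.

**Observation 2.** *Let $r\ge1$, let $a,b\in\mathbb N_0^r$ differ in every entry, and let $1\le\rho_1<\dots<\rho_r$ be integers. Then $(a,b,\rho)\in T$ if and only if*
$$\sum_i(a_i-b_i)=0\quad\text{and}\quad\sum_i(a_i-b_i)(\rho_i-1)=0.\tag{1}$$

*Proof.* For the triple of two committees, (1) says that both distribute the same number of seats over the same number of labels.

Conversely, assume (1) and define
$$m=\sum_i a_i=\sum_i b_i,\qquad k=\sum_i a_i(\rho_i-1)=\sum_i b_i(\rho_i-1).$$
For each $i$, one of $a_i,b_i$ is positive, so $m\ge1$ and $k\ge\rho_i-1$. The first identity forces $r\ge2$, so $k\ge1$. Take an election with committee size $k$, with $m$ labels, and with $k$ candidates per label. For each $i$, let $S$ give $\rho_i-1$ seats to each of $a_i$ labels, and let $S'$ give $\rho_i-1$ seats to each of $b_i$ labels. The triple of $(S,S')$ is $(a,b,\rho)$. ∎

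Both properties concern only the ranking of committees, so the characterization is a statement about that ranking.

**Theorem 2.** *A diversity index $D$ satisfies 1-Explainability and Present Label Maximization if and only if it ranks the committees of every election exactly as $LC$ does.*

*Proof.* By Observation 1, $LC$ ties $S$ and $S'$ if their triple has dimension $0$. Otherwise it prefers $S$ if $a_1<b_1$ and prefers $S'$ if $a_1>b_1$. Thus every index that ranks like $LC$ has both properties.

Conversely, let $D$ have both properties, and let $e$ explain $D$ reading at most one position. Since $e$ returns *equal* in dimension $0$, it suffices by symmetry to show that $e(a,b,\rho)=\mathit{more}$ whenever $(a,b,\rho)\in T$ and $a_1<b_1$.

Shift $\rho$ so that it starts at $1$, that is, put $\rho'_i=\rho_i-\rho_1+1$. This preserves (1), so $(a,b,\rho')$ and $(b,a,\rho')$ belong to $T$. Since $\rho_1'=1$, the entries $a_1$ and $b_1$ now count absent labels. Present Label Maximization gives
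$$e(a,b,\rho')=\mathit{more},\qquad e(b,a,\rho')=\mathit{less}.$$
These two triples share their third component, so $I_d\neq\emptyset$ in this dimension. Therefore $I_o=\emptyset$, and $e(a,b,\rho)=e(a,b,\rho')=\mathit{more}$. ∎

*Example 1.* Let $S$ and $S'$ have label counts $(1,3,3,8)$ and $(1,2,6,6)$. Their triple is $a=(0,2,0,1)$, $b=(1,0,2,0)$, $\rho=(3,4,7,9)$. The shifted triple, with $\rho'=(1,2,5,7)$, compares the label counts $(1,1,6)$ and $(0,4,4)$. Here the first committee contains more labels, so $D$ must also prefer $S$ to $S'$. ◁

*Remark 1.* The proof uses 1-Explainability only to obtain $I_o=\emptyset$. Hence Present Label Maximization forces the ranking of $LC$ on every index that can be explained without reading $\rho$, however many entries of $a$ and $b$ are read. ◁

## 5 Maximizing the Index under a Score Bound

A scoring function $s$ is *separable* if $s(S)=\sum_{c\in S}w(c)$ for nonnegative integer weights $w(c)$ that can be computed from the election in polynomial time. The weights may be exponentially large. Approval Voting and, after clearing denominators, Satisfaction Approval Voting have separable scores.

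**Definition 1** (MAX-$(D,s)$-DSCR). Given an election and an integer $\beta\ge0$, call a committee $S$ *feasible* if $s(S)\ge\beta$. The task is to find a feasible committee that maximizes $D$, or to report that no committee is feasible.

**Theorem 3.** *If $s$ is separable and $D\in\{Ri,LC\}$, then MAX-$(D,s)$-DSCR is solvable in polynomial time.*

*Proof.* A set of at most $k$ candidates lies in a feasible committee if and only if filling it up with the heaviest remaining candidates gives score at least $\beta$. We can test this in polynomial time. In particular, we may assume that a feasible committee exists.

Sort the candidates of each label by non-increasing weight. Let the *layer* $C_i$ consist of those candidates that come $i$-th within their label. List the layers in the order $C_1,C_2,\dots$, each sorted by non-increasing weight.

Scan this list once. Accept a candidate if it lies, together with all previously accepted candidates, in a feasible committee. The final set $G$ of accepted candidates lies in a feasible committee. Every member of that committee passes the test when scanned, so $G$ equals that committee. By construction:

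> (∗) No feasible committee contains a candidate $c\notin G$ together with all members of $G$ listed before $c$.

Suppose $c\notin G$ is listed before some $c'\in G$ of the same label or layer. Then $w(c)\ge w(c')$, and replacing $c'$ by $c$ contradicts (∗). So $G$ takes an initial segment of every label and of every layer. It therefore consists of the first $z_i(G)$ candidates of each layer $C_i$.

Now let $S$ be any feasible committee. Within each label, replace its members by equally many first candidates of that label. The result has $z_i(S)$ members in $C_i$. Next, do the same within each layer. Neither step lowers the score, so we obtain a feasible committee $S^*$ consisting of the first $z_i(S)$ candidates of each $C_i$.

If $z(S)$ were lexicographically larger than $z(G)$, then the first listed candidate on which $S^*$ and $G$ disagree would belong to $S^*$, contradicting (∗). Thus $z(G)$ is lexicographically maximal among feasible committees. Hence $G$ maximizes $LC$ by Observation 1, and it also maximizes $Ri=z_1$. ∎

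## 6 Epilogue

The characterization of $LC$ rests on one symmetry: the identities (1) survive a shift of $\rho$. Shifting down brings every comparison within reach of Present Label Maximization. In the appendix, shifting up makes the Shannon index agree with any given strict comparison of the Simpson index.

The shift changes the election, so our proof, like the original one, uses that the index is defined on all elections. It would be interesting to know which indices have both properties when $m$ and $k$ are fixed. We also do not settle the question of Böhm et al. on the complexity of the Shannon index under a bound on the Satisfaction Approval Voting score.

## References

- C. d'Aspremont and L. Gevers. Equity and the informational basis of collective choice. *Review of Economic Studies* 44(2):199–209, 1977.
- H. Aziz and Z. Sun. Multi-rank smart reserves: A general framework for selection and matching diversity goals. *Artificial Intelligence* 339:104274, 2025.
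- P. Böhm, R. Bredereck, and T. Fluschnik. Maximizing index diversity in committee elections. arXiv:2602.11400, 2026. An earlier version appeared at COMSOC 2025.
- R. Bredereck, P. Faliszewski, A. Igarashi, M. Lackner, and P. Skowron. Multiwinner elections with diversity constraints. *AAAI 2018*, 933–940.
- F. Echenique, T. Mekonnen, and M. B. Yenmez. Diversity as majorization. arXiv:2608.11497, 2026.
- P. J. Hammond. Equity, Arrow's conditions, and Rawls' difference principle. *Econometrica* 44(4):793–804, 1976.

## Appendix A: Supplementary Material for Section 4

### A.1 Proof of Theorem 1

Part 1 is contained in Theorem 2.

For part 2, the difference $Ri(S)-Ri(S')$ is $b_1-a_1$ if $\rho_1=1$, and $0$ otherwise. So two positions suffice. The index $Ri$ satisfies Present Label Maximization and ties the label counts $(2,2)$ and $(3,1)$, which $LC$ does not. By Theorem 2, it is not 1-explainable.

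For part 3, write $d_i=a_i-b_i$ and $x_i=\rho_i-1$, so that (1) becomes $\sum_i d_i=\sum_i d_ix_i=0$. Then
$$k^2\big(Si(S')-Si(S)\big)=\sum_i d_ix_i^2=:Q,\qquad k\big(Sh(S')-Sh(S)\big)=\sum_i d_ix_i\log x_i=:H.$$
The first $r-1$ entries of $d$ and $x$ determine $d_r$ through (1) and then, as $d_r\ne0$, also $x_r$. Hence reading $2r-2$ positions determines $Q$ and $H$.

For the lower bound, let $r\ge4$ and suppose that at most $2r-3$ positions are read. Call $d_i$ *unread* if $i\notin I_d$, and $x_i$ *unread* if $i\notin I_o$. At least three of these $2r$ variables are unread.

Call a pair $(d,x)$ of rational vectors *admissible* if it satisfies (1), no $d_i$ is zero, and $0<x_1<\dots<x_r$. By Observation 2, an integral admissible pair yields a triple in $T$, with $a_i=\max\{d_i,0\}$, $b_i=\max\{-d_i,0\}$, and $\rho_i=x_i+1$. It suffices to find two integral admissible pairs that differ only in unread variables and give $Q$, respectively $H$, opposite signs.

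**Simpson.** Start from
$$x_i=2^i,\qquad d_i=\prod_{j\ne i}(x_i-x_j)^{-1}.$$
By Lagrange interpolation, $\sum_i d_ip(x_i)$ is the coefficient of $X^{r-1}$ in $p$, for every polynomial $p$ of degree less than $r$. Taking $p=1,X,X^2$ shows that $(d,x)$ is admissible and $Q=0$. One of the following perturbations by a small rational $t$ is available, and each preserves (1).

- *Two variables $x_i,x_j$ are unread.* Add $t/d_i$ to $x_i$ and subtract $t/d_j$ from $x_j$. Then $Q=2(x_i-x_j)t+O(t^2)$.
- *Two variables $d_i,d_j$ and some $x_l$ are unread*, where $l\in\{i,j\}$ is allowed. Add $t$ to $d_i$ and subtract $t$ from $d_j$, obtaining $d'$. Then subtract $t(x_i-x_j)/d'_l$ from $x_l$. This gives $Q=(x_i-x_j)(x_i+x_j-2x_l)t+O(t^2)$. The linear coefficient is nonzero, since a sum of two distinct powers of two is not a power of two.
- *Three variables $d_i$, $i\in J$, are unread.* Add $t\prod_{j\in J\setminus\{i\}}(x_i-x_j)^{-1}$ to $d_i$ for each $i\in J$. Lagrange interpolation on these three nodes shows that (1) is preserved and $Q=t$.

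For small $t>0$, the parameters $t$ and $-t$ thus give admissible pairs with opposite signs of $Q$. Multiplying both pairs by one common denominator makes them integral and preserves these signs.

**Shannon.** Add the same integer $N$ to every $x_i$ in both of these pairs. They remain admissible and still differ only in unread variables. As $N\to\infty$,
$$(N+x_i)\log(N+x_i)=N\log N+(1+\log N)x_i+\frac{x_i^2}{2N}+O(N^{-2}).$$
By (1), the first two terms cancel in $H$, which leaves $H=Q/(2N)+O(N^{-2})$. For large $N$, the two values of $H$ therefore have opposite signs. ∎
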